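# PoLAR: Identifying and Learning Subcritical Poisson Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson DAG models are identified by peeling off nodes that become equidispersed given earlier nodes. Feedback defeats this argument: there may be no first node, and the structural equations may have several solutions. We show that identifiability survives. For structural equations driven by independent Poisson processes, one observational distribution determines the directed graph and every nonparametric link, even when the rule choosing among solutions is unknown. We require no self-loops, links bounded away from zero with at most linear growth, and, within cycles, subcritical excitation and sublinear inhibition. The criticality threshold is sharp when data are observed conditionally on the existence of a solution. For bounded links, bounded in-degree, and almost surely solvable equations, we propose PoLAR, which learns each parent set without an ordering. With $p$ nodes and edges of strength $\Delta$ within a fixed count range, the minimax sample size is $\Delta^{-\Theta(1/\Delta)}\log p$. It falls to $\Theta(\Delta^{-2}\log p)$ when links saturate at a known count and selection ignores how far counts exceed it.

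## 1 Introduction

Many counts are produced by systems with feedback. Genes regulate their regulators, neurons excite one another, and infections pass back and forth between populations. Causal discovery for such data must determine which loops are present, as well as the direction of each edge.

The identifiability theory for Poisson causal models assumes acyclicity (Park & Raskutti, 2015; Park & Park, 2019). PoET (Anonymous, 2026) turns this theory into a nonparametric testing procedure, which builds topological layers from equidispersion tests and stops when no node passes. On its NBA example it stops before the first layer. Feedback is one mechanism that can cause this outcome even when every node responds to its parents in a Poisson manner. It is therefore natural to ask whether Poisson mechanisms carry causal information when no first layer exists.

Two difficulties arise. Under feedback, a node need not be conditionally Poisson given its parents, because the parents depend on its noise. Moreover, cyclic equations on a discrete space can have several solutions, so the likelihood depends on an unknown selection rule.

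We overcome both difficulties and propose PoLAR (Poisson Loops via Annihilating Recurrences). Our contributions follow, and Appendix A.1 compares them with earlier work.

- *From DAGs to directed graphs.* Under a subcriticality assumption, the graph and all links are identified without knowing the selection rule. Two-cycles and nonmonotone links are allowed, and the Lipschitz DAG models analyzed for PoET are a special case.

- *A sharp threshold.* For least solutions of monotone feedback, observed when finite, identification holds if the spectral radius of the growth matrix is at most one. For every larger bound, two different graphs can produce the same distribution.

- *Learning without layers.* For sparse, bounded, almost surely solvable models, PoLAR recovers each parent set separately, in polynomial time and from $O(\log p)$ samples.

- *The cost of unknown selection.* We give matching upper and lower sample-size bounds. Unrestricted selection forces exponential dependence on the inverse edge strength. Saturating links with standard selection rules permit the parametric rate.

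## 2 Preliminaries

### 2.1 Graph notation and components

Let $V=\{1,\dots,p\}$. Each node has a link $\mu_j:\mathbb N_0^V\to(0,\infty)$ that does not depend on $x_j$. The graph $G$ contains $k\to j$ exactly when $\mu_j$ depends on $x_k$, and $\mathrm{Pa}(j)$ denotes the parents of $j$. A *component* is a strongly connected component of $G$. Components admit a topological order.

We write $|x|$ for the $\ell_1$ norm, $\rho(L)$ for the spectral radius, and $\mathrm{Poi}(m;t)=e^{-t}t^m/m!$. Positive parts and minima act coordinatewise. When $j$ is fixed, $(m,z)$ denotes the state with $x_j=m$ and $x_{-j}=z$.

### 2.2 Poisson feedback models

Let $N_1,\dots,N_p$ be independent unit-rate Poisson processes. The structural equations are

$$x_j=N_j\{\mu_j(x)\},\qquad j\in V. \tag{1}$$

Thus, holding the parents of $j$ fixed by intervention makes node $j$ Poisson with mean $\mu_j$. Let $\mathcal S$ be the random set of solutions. By independence,

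$$\mathbb P(x\in\mathcal S)=q(x):=\prod_{j\in V}\mathrm{Poi}\{x_j;\mu_j(x)\}. \tag{2}$$

If $G$ is acyclic, the solution is unique and (2) is exactly the nonparametric Poisson DAG model.

In general, a *selection* is a random element $X\in\mathcal S\cup\{\dagger\}$ with $\mathbb P(X\ne\dagger)>0$, where $\dagger$ means that nothing is recorded. It may depend on all the processes and on independent randomness. A *Poisson feedback model* consists of links and a selection. Its observational distribution $P$ is the law of $X$ given $X\neq\dagger$.

Suppose each link is nondecreasing in the variables of its own component. The *cascade selection* visits the components in topological order and iterates (1) from zero in each. It returns the least solution of every component, or $\dagger$ if an iteration diverges. For affine links with nonnegative coefficients, this is the total progeny of a multitype Poisson branching process. An example is

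$$\mu_1(x)=\beta(1+x_2),\qquad \mu_2(x)=\beta(1+x_1). \tag{3}$$

For $0<\beta<1$, both coordinates are compound Poisson with jumps that can exceed one. Both are therefore overdispersed, and neither qualifies for a first layer.

### 2.3 Classes for finite-sample learning

Fix $0<a<b$ and integers $d,K\ge1$. Let $\mathcal M$ contain the models with links in $[a,b]$, at most $d$ parents per node, and $X\ne\dagger$ almost surely. The selection is otherwise arbitrary. An edge $k\to j$ has *strength at least $\Delta$* if $\mu_j$ changes by at least $\Delta$ between two points of $\{0,\dots,K\}^V$ that differ only in coordinate $k$.

The subclass $\mathcal M_{\rm bl}$ imposes two further conditions:

- The links *saturate*: $\mu_j(x)=\mu_j(x\wedge K)$.
- The selection is *blind*: $X\wedge K$ is a function of independent randomness and the truncated response tables $R_k=(N_k\{\mu_k(z)\}\wedge K)_z$, $k\in V$.

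Under saturation, $x\mapsto x\wedge K$ is a bijection from $\mathcal S$ to the fixed points of these tables. Hence choosing the least, the greatest, or a uniformly random solution is blind. The learner need not know which blind rule is used.

## 3 PoLAR: Learning Poisson Feedback Models

Section 3.1 describes the parent search, and Section 3.2 defines its local estimates.

### 3.1 Nodewise learning with local search

For a target $j$, a set $A\subseteq V\setminus\{j\}$, and $z\in\{0,\dots,K\}^A$, PoLAR computes a rate estimate $\widehat\mu_j(A,z)$. It needs this estimate to be accurate only when $A\supseteq\mathrm{Pa}(j)$.

> **Algorithm 1: PoLAR**
>
> **Input:** $n$ independent observations, constants $a,b,d,K$, and accuracy $\epsilon$.
>
> **For each** $j\in V$:
> 1. Accept $S\subseteq V\setminus\{j\}$, $|S|\le d$, if
> $$|\widehat\mu_j(S\cup S',z)-\widehat\mu_j(S,z_S)|\le2\epsilon$$
> for all $S'\subseteq V\setminus\{j\}$ with $|S'|\le d$ and all $z\in\{0,\dots,K\}^{S\cup S'}$.
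> 2. Return a smallest accepted set $\widehat S_j$ and the table $\widehat\mu_j(\widehat S_j,\cdot)$. If no set is accepted, report failure at $j$.

### 3.2 Local rate estimators

Define

$$v_m=m!\,\mathbb P(X_j=m,\,X_A=z),\qquad u_m=m!\,\mathbb P(X_j=m,\,X_A\wedge K=z),$$

and let $\widehat v_m,\widehat u_m$ be their empirical versions. The constants $C_0,C_1,c_1$ below depend only on $a,b,d,K$ and are chosen in Appendix A.2.5.

**Root estimator, for $\mathcal M$.** Set $\widehat\mu_j(A,z)=\widehat v_m^{1/m}$ with $m=\lceil C_0/\epsilon\rceil$.

**Recurrence estimator, for $\mathcal M_{\rm bl}$.** Put $D=K(K+1)^d$ and $\delta=c_1\epsilon$, and let $\mathsf T$ be the shift $\mathsf Tu_m=u_{m+1}$. Call $h\in(a+\delta\mathbb N_0)\cap[a,b+\delta]$ *feasible* if some monic polynomial $\widetilde Q$ of degree $D$, with all roots in $\delta\mathbb N_0\cap[0,h-a]$, satisfies

$$|(\mathsf T-h)\widetilde Q(\mathsf T)\widehat u_m|\le C_1\delta,\qquad K\le m\le K+D. \tag{4}$$

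The estimate is the smallest feasible $h$, or $b$ if there is none. The counts used by this estimator do not grow as $\epsilon\to0$.

For fixed $a,b,d,K$, both versions run in time polynomial in $n$, $p$, and $1/\epsilon$.

## 4 Theory

We first establish identifiability, allowing unbounded links, and then determine the sample size needed in the bounded classes. Proofs are given in Appendix A.2.

### 4.1 Identifiability guarantees

**Assumption 1 (Stable feedback).** *The links are bounded below by some $a>0$. There are a nonnegative matrix $L$ and a nonnegative, nondecreasing function $r(t)=o(t)$ such that*

$$\mu_k(x)\le(Lx)_k+r(|x|)\quad\text{for all }k,x. \tag{5}$$

*In addition, one of the following holds.*

*(A) Unknown selection. We have $\rho(L)<1$, and $X=x$ whenever $\mathcal S=\{x\}$. If $x,y$ agree outside the component of $k$, then*

$$\mu_k(y)-\mu_k(x)\le\{L(y-x)^+\}_k+r(|x|+|y|). \tag{6}$$

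*(B) Cascade selection. We have $\rho(L)\le1$, each link is nondecreasing in the variables of its own component, and $X$ is the cascade selection.*

Given the lower bound $a$, case (A) permits:

- links of any shape with sublinear growth, on any graph, by taking $L=0$;
- nondecreasing links whose matrix of Lipschitz constants has spectral radius below one, plus arbitrary sublinear terms;
- every Lipschitz DAG model, since $L$ can be taken nilpotent and (6) is automatic.

**Lemma 2 (Selection has subexponential influence).** *Under Assumption 1, for every $j$ and every fixed $z\in\mathbb N_0^{V\setminus\{j\}}$,*

$$\log\{m!\,P(m,z)\}=m\log\mu_j(z)-\sum_{k\ne j}\mu_k(m,z)+o(m),\qquad m\to\infty. \tag{7}$$

For sublinear links, this gives the explicit formula $\mu_j(z)=\lim_m\{m!P(m,z)\}^{1/m}$. With linear growth, both terms in (7) can have order $m$, so the tail mixes the link of $j$ with the links of its children. Subcriticality separates them.

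**Theorem 3 (Identifiability under feedback).** *If two Poisson feedback models satisfy Assumption 1 and have the same observational distribution, then they have the same links and the same graph. The two models may have different selections and different $a,L,r$, and may fall under different cases of the assumption.*

No faithfulness or genericity condition is needed. The theorem identifies the equations under every intervention. In particular, it identifies the law of any intervention that cuts all cycles.

For links in $[a,b]$, the Poisson-process form of (1) can also be relaxed. Replace $N_j\{\mu_j(z)\}$ by independent random functions $\xi_j(z)\sim\mathrm{Poisson}\{\mu_j(z)\}$ of the parent values. Suppose that $\mathbb P(\xi_j\equiv i)>0$ for all $i,j$ and that unique solutions are recorded. Equation (2) still holds, and the event $\{\xi_j(z)=m,\ \xi_k\equiv z_k\ \forall k\ne j\}$ makes $(m,z)$ the unique solution. This gives (7), and the proof of Theorem 3 applies with $L=0$.

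**Theorem 4 (Sharpness of the threshold).** *For every $\beta>1$, there are two five-node cascade models with different graphs and the same observational distribution. One satisfies Assumption 1. The other satisfies all requirements of both (A) and (B), except that $\rho(L)=\beta$.*

The second model diverges with positive probability. Its finite outcomes cannot be distinguished from those of a stable system with fewer edges.

### 4.2 Recovery guarantees for PoLAR

Constants in this subsection depend only on $a,b,d,K$.

**Lemma 5 (Local tail structure).** *Consider a model in $\mathcal M$. Let $\mathrm{Pa}(j)\subseteq A\subseteq V\setminus\{j\}$, $|A|\le2d$, $z\in\{0,\dots,K\}^A$, and $\mu=\mu_j(z)$. There is a constant $c_0>0$ such that:*

*(i) $c_0\mu^m\le v_m\le\mu^m$ for all $m\ge0$.*

*(ii) If the model is in $\mathcal M_{\rm bl}$, there are $w\in[c_0,1]$ and a monic polynomial $Q$ of degree $D$, with all roots in $[0,\mu-a]$, such that*

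$$Q(\mathsf T)u_m=w\,Q(\mu)\,\mu^m,\qquad m\ge K. \tag{8}$$

By part (ii), feedback through the entire graph adds only boundedly many exponential terms. Their bases lie at least $a$ below the causal rate.

**Theorem 6 (Recovery by PoLAR).** *Let $\epsilon,\alpha\in(0,1/2]$. For a sufficiently large constant $C$, suppose that either*

*(i) the model is in $\mathcal M$, the root estimator is used, and $n\ge\epsilon^{-C/\epsilon}\log(p/\alpha)$; or*

*(ii) the model is in $\mathcal M_{\rm bl}$, the recurrence estimator is used, and $n\ge C\epsilon^{-2}\log(p/\alpha)$.*

*With probability at least $1-\alpha$, Algorithm 1 estimates every link within $3\epsilon$ on $\{0,\dots,K\}^V$. If all edges have strength at least $7\epsilon$, it returns $G$ on the same event.*

Let $n^*(\mathcal C)$ be the smallest sample size at which some procedure recovers $G$ with probability at least $2/3$, for every model in $\mathcal C$ whose edges all have strength at least $\Delta$.

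**Theorem 7 (Minimax sample sizes).** *Let $d,K\ge2$. There are constants $c,C,\Delta_0>0$ such that, for all $p\ge3$ and $0<\Delta\le\Delta_0$,*

$$c\,\Delta^{-2}\log p\le n^*(\mathcal M_{\rm bl})\le C\Delta^{-2}\log p,$$

$$\Delta^{-c/\Delta}\log p\le n^*(\mathcal M)\le\Delta^{-C/\Delta}\log p.$$

*The second lower bound holds even if all links saturate.*

The gap between the two rates is therefore caused by selection alone. A rule that inspects the counts can conceal an edge at every count level up to order $1/\Delta$.

## 5 Conclusion and Future Work

Under Assumption 1, Poisson mechanisms identify a causal graph without acyclicity and without a known selection rule. In the bounded sparse classes, parent sets can be learned node by node, and the information available to the selection rule determines the sample size required.

The results are theoretical, and we report no experiments. The constants in Theorem 6 grow quickly with $d$ and $K$, so the recurrence estimator would need refinement for practical use. Other open directions are finite-sample guarantees for unbounded links, unknown selection at $\rho(L)=1$, and dependent noise processes.

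## A Appendix

### A.1 Comparison with Related Work

| Contribution | Related line of work | What is missing | What this paper adds |
|---|---|---|---|
| Identifiability | Poisson DAGs and PoET | Directed cycles | Graph and links under Assumption 1, with a sharp threshold |
| Unknown selection | Discrete games with multiple equilibria | Classical point identification uses covariates | Identification from the counts alone |
| Learning | Ordering and layerwise methods | A starting point under feedback | Nodewise recovery and minimax rates in $\mathcal M$ and $\mathcal M_{\rm bl}$ |

**Causal discovery for counts.** Recent work treats semiparametric GLM DAGs (Song et al., 2026), Poisson thinning models (Gao et al., 2026), and finite-sample learning of generalized linear DAGs (Deng et al., 2026). These works cover other response families but assume acyclicity. Ni (2026) places the intersection of discrete data, feedback, and hidden confounding on the research agenda. We address the first two together.

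**Cyclic causal models.** Bongers et al. (2021) develop the general theory of solvability for cyclic equations. Linear non-Gaussian cyclic models are in general identified only up to an equivalence class (Lacerda et al., 2008). Mooij et al. (2011) obtain generic identifiability for bivariate cyclic additive-noise models. Schwank and Drton (2026) study drift identification for stationary diffusions with cycles. These identification results concern continuous variables and involve no unknown choice among solutions.

**Borrowed ideas.** Equation (1) uses the random time-change construction familiar from Kurtz (1980) and from epidemic final sizes (Sellke, 1983). Bounding an outcome probability between the probabilities of being the unique solution and of being a solution follows Tamer (2003) and Ciliberto and Tamer (2009). Their point identification uses covariates with large support. D'Haultfœuille and Maurel (2013) use extreme outcomes in place of covariates in sample-selection models. Theorem 4 builds on the classical duality of branching processes conditioned on extinction (Athreya & Ney, 1972). The recurrence estimator is a constrained form of Prony's method.

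### A.2 Proofs of the theoretical results

#### A.2.1 Proof of Lemma 2

Write $x=(m,z)$ and $t_k=\mu_k(x)$. By (5), $a\le t_k=O(m)$, while $t_j=\mu_j(z)$ is fixed. Hence

$$\log\{m!\,q(x)\}=m\log\mu_j(z)-\sum_{k\ne j}t_k+O(\log m).$$

Also, $\mathbb P(X=x)\le P(x)\le q(x)/\mathbb P(X\ne\dagger)$. It therefore suffices to prove

$$\mathbb P(X=x\mid x\in\mathcal S)\ge e^{-o(m)}. \tag{9}$$

Condition on $x\in\mathcal S$. The $x_k$ points of $N_k$ in $[0,t_k]$ are then independent and uniform. The processes $\widetilde N_k(s)=N_k(t_k+s)-x_k$ are independent unit-rate Poisson processes, independent of those points.

Let $E_1$ be the event that, for every $k\ne j$, all $z_k$ points lie in $[0,a]$. Its conditional probability is $\prod_{k\ne j}(a/t_k)^{z_k}\ge c\,m^{-|z|}$. On $E_1$,

$$N_k(t)\ge x_k\qquad\text{for all }t\ge a\text{ and }k\ne j. \tag{10}$$

**Case (B).** On $E_1$, suppose that the cascade agrees with $x$ on the components preceding a component $H$. Then $x_H$ solves the equations of $H$. By (10), any solution $y_H$ of these equations has $y_k\ge x_k$ for $k\ne j$. If $j\in H$, monotonicity then gives $y_j\ge N_j(t_j)=m$. Thus $x_H$ is the least solution. Induction gives $X=x$ on $E_1$, proving (9).

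**Case (A), Step 1: controlling later points.** Choose $\kappa\in(\rho(L),1)$ and $\lambda>1$ with $\lambda\kappa<1$. Put $\omega^\top=\mathbf 1^\top\sum_{i\ge0}(L/\kappa)^i$. Then $\omega\ge\mathbf1$ and $\omega^\top L\le\kappa\omega^\top$.

Fix $\eta>0$, and define

$$E_2=\{\widetilde N_k(s)\le\lambda(s-\eta m)^+\text{ for all }s\ge0\text{ and all }k\}.$$

For one $k$, the inequality holds if $\widetilde N_k(2\eta m)=0$ and the subsequent increment over time $s$ is at most $\lambda s+\lambda\eta m$ for all $s$. The latter event has probability tending to one, by the strong law of large numbers. Thus $E_2$ has conditional probability at least $2^{-p}e^{-2p\eta m}$ for large $m$, and it is conditionally independent of $E_1$.

Choose $0<\theta<\eta/2$ with $\lambda(\kappa+\theta|\omega|)<1$. Since $r(t)\le\theta t+C_\theta$, for large $m$ we have

$$r(2|x|+s)\le\eta m+\theta s\qquad\text{for all }s\ge0. \tag{11}$$

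**Case (A), Step 2: uniqueness.** Work on $E_1\cap E_2$ and let $y\in\mathcal S$. Suppose that $y=x$ on the components preceding $H$. Set $y'=(y_H,x_{-H})$ and $e=(y'-x)^+$. For $k\in H$ we have $\mu_k(y)=\mu_k(y')$, and $|y'|\le|x|+|e|$. By (6) and (11),

$$\mu_k(y)-t_k\le(Le)_k+\theta|e|+\eta m.$$

The event $E_2$ now gives $e_k\le\lambda\{(Le)_k+\theta|e|\}$ for $k\in H$. Outside $H$, $e_k=0$. Since $|e|\le\omega^\top e$,

$$\omega^\top e\le\lambda(\kappa+\theta|\omega|)\,\omega^\top e,$$

so $e=0$. Together with (10), this gives $y_k=x_k$ on $H\setminus\{j\}$. If $j\in H$, then $y$ and $x$ agree on all parents of $j$, so $y_j=N_j(t_j)=m$.

By induction, $\mathcal S=\{x\}$, and hence $X=x$. The left side of (9) is therefore at least $c\,m^{-|z|}e^{-2p\eta m}$ for large $m$. Since $\eta$ is arbitrary, (9) follows. □

#### A.2.2 Proof of Theorem 3

Let $\mu,\mu'$ be the two families of links, and let $L$ be the matrix of the first model. Define

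$$\ell_j=\log(\mu_j/\mu_j'),\qquad s_j=\sup_z\ell_j(z)^+.$$

Subtracting the two instances of (7) gives, for every $j$ and $z$,

$$\ell_j(z)=\lim_{m\to\infty}\frac1m\sum_{k\ne j}\{\mu_k(m,z)-\mu'_k(m,z)\}. \tag{12}$$

By (5), $\limsup_m\mu_k(m,z)/m\le L_{kj}$. Dropping the terms $\mu'_k$ in (12) shows that $s_j\le\sum_kL_{kj}<\infty$. Next, $\mu_k-\mu_k'\le\mu_k(1-e^{-s_k})$, so (12) yields

$$s_j\le\sum_kL_{kj}(1-e^{-s_k}),\qquad j\in V.$$

There are finitely many $s_k$, and $1-e^{-t}<t$ for $t>0$. Hence some $\vartheta\in(0,1)$ satisfies $1-e^{-s_k}\le\vartheta s_k$ for all $k$. Iterating gives

$$0\le s\le(\vartheta L^\top)^is\longrightarrow0,$$

because $\rho(L)\le1$. Thus $\mu\le\mu'$ everywhere. Exchanging the models, and using the matrix of the second, gives $\mu'\le\mu$. The links determine the graph. □

#### A.2.3 Proof of Theorem 4

Consider (3) with any $\beta>0$ and the cascade selection. Equation (2) gives

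$$q(x)=e^{-2\beta}(\beta e^{-\beta})^{|x|}\frac{(1+x_2)^{x_1}(1+x_1)^{x_2}}{x_1!\,x_2!}.$$

Given $x\in\mathcal S$, the cascade returns $x$ exactly when no other $y\le x$ is a solution. After rescaling time by $\beta$, this is an event about independent uniform points in $[0,1+x_2]$ and $[0,1+x_1]$. Its probability does not depend on $\beta$. Therefore

$$\mathbb P_\beta(X=x)=e^{-2\beta}(\beta e^{-\beta})^{|x|}g(x) \tag{13}$$

for a function $g$ that does not depend on $\beta$.

Given $\beta>1$, choose $\beta'\in(0,1)$ with $\beta'e^{-\beta'}=\beta e^{-\beta}$. In both models, node 5 has constant link 1, and each of the pairs $(1,2)$ and $(3,4)$ follows (3).

- In the first model, the two pairs have parameters $(\beta',\beta')$.
- In the second, they have parameters $(\beta,\beta')$ if $x_5=0$, and $(\beta',\beta)$ otherwise.

By (13), the ratio of the two probabilities $\mathbb P(X=x)$ is the same for every $x\in\mathbb N_0^5$. The observational distributions therefore coincide. Node 5 is isolated in the first graph and has four children in the second.

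Conditions (5) and (6) hold with constant $r$ and with the four within-pair entries of $L$ equal to $\beta'$ or $\beta$, respectively, and all other entries zero. In both models the cascade returns a solution whenever one exists. □

#### A.2.4 Proof of Lemma 5

Let $c_*=(\min_{0\le i\le K}e^{-b}a^i/i!)^{2d}$ and $c_0=c_*e^{-b}$. The event

$$\{N_k(a)=N_k(b)=z_k\text{ for all }k\in A\} \tag{14}$$

is independent of $N_j$ and has probability at least $c_*$. It forces $X_A=z$, since $X$ is almost surely a solution. Moreover, $X_A=z$ implies $X_j=N_j(\mu)$. Thus

$$c_*\mathrm{Poi}(m;\mu)\le\mathbb P(X_j=m,X_A=z)\le\mathrm{Poi}(m;\mu),$$

which proves (i).

For (ii), blindness gives $\mathbb P(X_A\wedge K=z\mid N_j)=W(R_j)$ for some function $W$. By (14), $W\in[c_*,1]$. By saturation, $X_j=N_j(\mu)$ whenever $X_A\wedge K=z$. Hence

$$u_m=m!\,\mathbb E[\mathbb 1\{N_j(\mu)=m\}\,W(R_j)]. \tag{15}$$

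Let $a\le\nu_1<\dots<\nu_J=\mu$ be the values of $\mu_j$ that do not exceed $\mu$, so $J\le(K+1)^d$. Let $R^{(0)}$ be the table identically equal to $K$. For $i\ge1$, obtain $R^{(i)}$ from $R_j$ by keeping the entries whose rate is at most $\nu_i$ and setting the others to $K$. Each of these is a possible value of $R_j$.

If $N_j(\mu)=m\ge K$, then $R_j=R^{(J-1)}$, and so

$$W(R_j)=W(R^{(0)})+\sum_{i=1}^{J-1}Y_i,\qquad Y_i=W(R^{(i)})-W(R^{(i-1)}).$$

The variable $Y_i$ depends only on $N_j$ restricted to $[0,\nu_i]$, and it vanishes unless $N_j(\nu_i)<K$. Substituting in (15) and using independent increments gives, for $m\ge K$,

$$u_m=W(R^{(0)})e^{-\mu}\mu^m+\sum_{i=1}^{J-1}\sum_{l=0}^{K-1}c_{il}\frac{m!}{(m-l)!}(\mu-\nu_i)^{m-l},$$

where $c_{il}=e^{-(\mu-\nu_i)}\mathbb E[Y_i\mathbb 1\{N_j(\nu_i)=l\}]$.

The $i$th inner sum is $(\mu-\nu_i)^m$ times a polynomial in $m$ of degree less than $K$. It is therefore annihilated by $\{\mathsf T-(\mu-\nu_i)\}^K$. Equation (8) follows with $w=W(R^{(0)})e^{-\mu}$ and

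$$Q(t)=t^{D-K(J-1)}\prod_{i=1}^{J-1}\{t-(\mu-\nu_i)\}^K.\qquad\square$$

#### A.2.5 Proof of Theorem 6

We first show that, with probability at least $1-\alpha$,

$$|\widehat\mu_j(A,z)-\mu_j(z)|\le\epsilon \tag{16}$$

simultaneously for all $(j,A,z)$ covered by Lemma 5. There are $O(p^{2d+1})$ such triples. Write $\mu=\mu_j(z)$.

**Step 1: the root estimator.** Each relevant cell has probability at least $c_0a^m/m!$. Multiplicative Chernoff bounds and a union bound give $\widehat v_m/v_m\in[1/2,2]$ for all triples, with probability at least $1-\alpha$, once $n\ge C\,m!\,a^{-m}\log(p/\alpha)$. Lemma 5(i) then gives

$$(c_0/2)^{1/m}\le\widehat\mu_j(A,z)/\mu\le2^{1/m}.$$

The error is $O(1/m)$, so (16) holds for sufficiently large $C_0$. With $m=\lceil C_0/\epsilon\rceil$, the sample size in (i) suffices.

**Step 2: the recurrence estimator.** Condition (4) involves only indices up to $K+2D+1$. Under (ii), Hoeffding's inequality and a union bound give $|\widehat u_m-u_m|\le\delta$ at all these indices and for all triples, with probability at least $1-\alpha$. Also $u_m\le b^m$, and all polynomials below have bounded coefficients.

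By (8), $(\mathsf T-\mu)Q(\mathsf T)u_m=0$ for $m\ge K$. Round $\mu$ up, and the roots of $Q$ down, to their grids. This changes the coefficients by $O(\delta)$, so the rounded value of $\mu$ is feasible if $C_1$ is large enough. The smallest feasible value $h$ thus satisfies $h\le\mu+\delta$. Take $c_1\le a$, so that $\delta\le a/2$.

Let $\widetilde Q$ certify the feasibility of $h$. Replace $\widehat u$ by $u$ in (4), at a cost of $O(\delta)$, and apply $Q(\mathsf T)$ at $m=K$. Polynomials in $\mathsf T$ commute, so (8) gives

$$|w\,Q(\mu)\,\widetilde Q(\mu)\,\mu^K(\mu-h)|\le C\delta.$$

The roots of $Q$ are at most $\mu-a$, and those of $\widetilde Q$ are at most $h-a\le\mu-a/2$. Hence $Q(\mu)\ge a^D$ and $\widetilde Q(\mu)\ge(a/2)^D$. Since $w\ge c_0$ and $\mu\ge a$, we obtain $|h-\mu|\le C'\delta$. Choosing $c_1\le1/C'$ proves (16).

**Step 3: parent search.** On the event (16), $S=\mathrm{Pa}(j)$ is accepted. For any accepted $S$, taking $S'=\mathrm{Pa}(j)$ shows that

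$$|\widehat\mu_j(S,z_S)-\mu_j(z)|\le3\epsilon\qquad\text{for all }z\in\{0,\dots,K\}^V.$$

If $S$ omits a parent $k$, then changing coordinate $k$ within this range changes $\mu_j$ by at most $6\epsilon$. This is impossible when all edges have strength at least $7\epsilon$. Every accepted set then contains $\mathrm{Pa}(j)$, so the smallest one equals it. □

#### A.2.6 Proof of Theorem 7

The upper bounds follow from Theorem 6 with $\epsilon=\Delta/7$ and $\alpha=1/3$. For the lower bounds, put $t=(a+b)/2$.

**Step 1: reduction to three nodes.** Suppose that two admissible three-node models have different graphs and laws $P_0,P_1$, with $\chi^2(P_1\Vert P_0)=\chi$. Form $B=\lfloor p/3\rfloor$ independent blocks, and give any leftover nodes the constant link $t$. Under the null, every block has law $P_0$. Under the alternative, one uniformly chosen block has law $P_1$.

Under the null, the block likelihood ratios are independent with mean one. The $\chi^2$ divergence between the two $n$-sample laws is therefore $\{(1+\chi)^n-1\}/B$. If $n\chi\le\log(1+B/4)$, their total variation distance is at most $1/4$. Recovery with probability $2/3$ requires distance at least $1/3$. Hence

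$$n^*\ge c\,\chi^{-1}\log p. \tag{17}$$

**Step 2: blind selection.** Let all links equal $t$ under $P_0$. Under $P_1$, change the second link to $t+\Delta\mathbb 1\{x_1\ge1\}$. Both models belong to $\mathcal M_{\rm bl}$, and $\chi\le e^{\Delta^2/t}-1=O(\Delta^2)$. This proves the first lower bound.

**Step 3: two models with unrestricted selection.** Give each of nodes 1 and 2 the link $a$ when the other is zero, and $b$ otherwise. This pair always has a solution. Let $F$ be the event that both $(0,0)$ and $(1,1)$ are solutions. Then $\gamma=\mathbb P(F)=e^{-2b}(b-a)^2>0$.

Off $F$, select the least solution of the pair. For $s\in\{0,1\}$, let $\alpha_s$ be the probability that $F$ fails and $(s,s)$ is selected. Put

$$w_s=\alpha_s+\gamma/2,\qquad \delta=\Delta/w_0,\qquad t_+=t+w_0\delta,\qquad t_-=t-w_1\delta.$$

Let $M=\lfloor c_2/\delta\rfloor$, where $c_2\in(0,1)$ is a small constant. Take $\Delta_0$ small enough that $\delta\le c_2$ and $t_\pm\in[a,b]$.

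- *Model 0.* Set $\mu_3\equiv t$. On $F$, select $(1,1)$ with probability $\sigma_i$ when $N_3(t)=i$.
- *Model 1.* Set $\mu_3(1,1)=t_+$, $\mu_3(0,0)=t_-$, and $\mu_3=t$ elsewhere. On $F$, select $(1,1)$ with probability $1/2+\tau_i$ when $(N_3(t_-),N_3(t_+))=(i,i+1)$ for some $i\le M$, and with probability $1/2$ otherwise.

On $F$, the remaining probability goes to $(0,0)$. All links saturate at 2 and all edges have strength at least $\Delta$. Only Model 1 has edges into node 3. We now choose $\sigma_i$ and $\tau_i$ so that the laws agree on $\{x_3\le M\}$.

**Step 4: matching the laws.** Write $\pi_i=\mathrm{Poi}(i;t)$ and $\Phi_i(s)=\sum_{l\le i}\mathrm{Poi}(l;s)$. Define $\zeta_{-1}=0$ and

$$\zeta_i=w_1\Phi_i(t_+)+w_0\Phi_i(t_-)-(w_0+w_1)\Phi_i(t).$$

Uniformly over $i\le1/\delta$ and $s\in[t_-,t_+]$, we have $\mathrm{Poi}(i;s)\asymp\pi_i$ and

$$\Phi_i''(s)=(1-i/s)\,\mathrm{Poi}(i;s)=O\{(i+1)\pi_i\}.$$

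The first-order Taylor terms in $\zeta_i$ cancel by the choice of $t_\pm$. Hence $\zeta_i=O\{\delta^2(i+1)\pi_i\}$. In the same range,

$$f_i:=\mathbb P\{N_3(t_-)=i,\ N_3(t_+)=i+1\}\asymp\delta\pi_i.$$

Set $\tau_i=\zeta_i/(\gamma f_i)$. For $i\le M$ this is $O(c_2)$, so $|\tau_i|\le1/2$ when $c_2$ is small. By construction, for $i\le M$,

$$P_1(1,1,i)=w_1\mathrm{Poi}(i;t_+)+\zeta_{i-1},\qquad P_1(0,0,i)=w_0\mathrm{Poi}(i;t_-)-\zeta_i.$$

These two probabilities sum to $(w_0+w_1)\pi_i$. Moreover,

$$P_1(1,1,i)/\pi_i=w_1+O\{\delta(i+1)+\delta^2i^2\}=\alpha_1+\gamma/2+O(c_2).$$

For small $c_2$, there is thus $\sigma_i\in[0,1]$ with $P_1(1,1,i)=(\alpha_1+\gamma\sigma_i)\pi_i$. This choice gives $P_0(1,1,i)=P_1(1,1,i)$. Under Model 0 the two cells also sum to $(w_0+w_1)\pi_i$, so $P_0(0,0,i)=P_1(0,0,i)$ as well. Cells with $(x_1,x_2)\notin\{(0,0),(1,1)\}$ agree by construction.

**Step 5: the remaining tail.** Set $\sigma_i=1/2$ for $i>M$. For $s\in\{0,1\}$ and $i>M$,

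$$P_0(s,s,i)\ge\gamma\pi_i/2,\qquad P_1(s,s,i)\le\max_\pm\mathrm{Poi}(i;t_\pm)\le C2^i\pi_i.$$

Consequently, for sufficiently small $\Delta$,

$$\chi\le C\sum_{i>M}\frac{(4t)^i}{i!}\le\Delta^{c/\Delta}.$$

Substituting in (17), and decreasing $c$ and $\Delta_0$ if necessary, proves the second lower bound. □
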